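# Constant-Cost Service Migration on a Three-Lane Road with Location-Dependent Mobility Encodes Every Finite Discounted MDP

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile micro-cloud hosts a service close to its user, and the service may be migrated as the user moves. With constant migration and transmission costs and a spatially homogeneous one-dimensional random walk, two thresholds are known to describe an optimal policy. In this paper, we ask whether this simplicity comes from the costs or from the mobility model. We keep the costs and consider a reversible nearest-neighbor walk with location-dependent probabilities on a road of three lanes and length $\ell$. We show that every finite discounted Markov decision process (MDP) reduces to this problem, and that deciding whether to migrate is P-complete. We then construct roads on which one optimal decision changes $2^{\Omega(\ell)}$ times as the transmission cost increases, and roads on which standard policy iteration takes $2^{\Omega(\ell)}$ iterations from a suitable initial policy. The results concern exactly optimal policies, with the transmission cost and the discount factor part of the input.

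**Index Terms**—Computational complexity, Markov decision process (MDP), mobile micro-cloud, policy iteration, service migration

## I. Introduction

A mobile micro-cloud is a small group of servers attached to a basestation. When a user leaves the cell that hosts its service, the operator can either carry the traffic over the backhaul or migrate the service. In the simplest model, each timeslot of backhaul transmission costs $\beta$ and each migration costs $1$, regardless of distance.

Migration was formulated as an MDP in [2]. Wang et al. [1] studied the above costs for a one-dimensional (1-D) walk with the same step probabilities everywhere. They proved that a threshold policy is optimal, and that a modified policy iteration finds it in $O(|M|N)$ iterations for any discount factor, where $M$ and $N$ bound the offset between user and service. Distance-dependent costs and an approximation for uniform 2-D walks followed in [3]. For general Markov requests, Coester and Tudose [4] find near-optimal average-cost policies in polynomial time. These results do not say how much structure the two constant costs impose by themselves.

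General MDPs have little such structure. Solving them is P-complete [5]. Policy iteration can take exponential time [7], [8], as was first shown for games [6], and this happens even with deterministic transitions [9]. General MDPs can also be represented with exogenous randomness [10]. All of these constructions design the rewards and the effect of each action. In service migration both are prescribed, and the controller has no influence on the user. Apart from two scalars, only the mobility can be chosen.

In this paper, we show that choosing the mobility is enough, even if the walk must be reversible and nearest-neighbor, as in [1], and the road has only three lanes. Our main result, Proposition 1, reproduces the policy improvement steps of a two-action MDP on such a road, except at ties. From it we derive P-completeness and two exponential lower bounds. To our knowledge, no such results were known for constant-cost migration under any mobility model. The instances have a very small $\beta$, a discount factor very close to one, and probabilities of very different sizes, all of polynomial bit length.

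Section II formulates the problem. Section III constructs the road and proves the simulation result. Section IV derives the complexity results, and Section V concludes.

## II. Problem Formulation

A *road* of length $\ell$ is a $3\times\ell$ grid of cells, each with a micro-cloud. Its rows are the upper, middle and lower lanes. The user follows an irreducible reversible Markov chain $P$, where $P(u,v)$ can be positive only if $u$ and $v$ are equal or share a side. If the cells are numbered column by column, this is a 1-D walk with steps in $\{0,\pm1,\pm3\}$.

The *state* $(u,h)$ consists of the user's cell and the host cell. A slot with $u=h$ costs nothing. Otherwise, the service either *stays* at cost $\beta$ or *migrates* to $u$ at cost $1$. The user then moves. Other destinations are never useful by [1, Lemma 1], whose proof applies to any trajectory. We place no limit on the distance between $u$ and $h$. The goal is to minimize the expected sum of costs with discount factor $0<\gamma<1$.

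Policies are stationary and deterministic, and optimal means optimal from every state. For a policy with cost $V(u,h)$, define the saving $U_h(u)=\beta/(1-\gamma)-V(u,h)$. Taking one action and then following the policy gives

$$
\begin{aligned}
U_h(u\mid\text{stay})&=\beta\,\mathbf 1[u=h]+\gamma\sum_vP(u,v)U_h(v),\\
U_h(u\mid\text{migrate})&=U_u(u)-1 .
\end{aligned}\tag{1}
$$

An action is *preferred* if its value in (1) is strictly larger than that of the other action. Standard (Howard's) policy iteration evaluates the current policy and switches at every state where the unused action is preferred. A policy is optimal exactly when there is no such state [13].

We now describe the MDPs to be simulated, whose states we call *nodes*. In a *binary MDP*, each node $i\in\{1,\dots,n\}$ is either terminal or has a *default* action and possibly one *alternative* action. Action $e$ has a source node $s(e)$, a reward $r_e\in[0,1]$, and a distribution $\mu_e$ of the next node. We are given a *horizon* $T\ge1$ that bounds the expected number of actions before termination, for every policy and initial node. The goal is to maximize the expected total reward. The *size* is the number of nodes plus the number of nonzero transition probabilities.

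We allow a common bonus $x\in[0,1]$ to be added to every reward, with $x=0$ unless stated otherwise. A policy is identified with the set $\sigma$ of nodes that use their alternative. Its value vector $z^\sigma$ has entries in $[0,2T]$. A node $i$ with default $e$ and alternative $e'$ has *advantage*

$$
d_i^\sigma=(r_{e'}+\mu_{e'}\cdot z^\sigma)-(r_e+\mu_e\cdot z^\sigma).
$$

We call $\eta\in(0,1]$ a *resolution* if every nonzero advantage, under every policy, has absolute value at least $\eta$. For rational data, Cramer's rule gives a resolution of polynomial bit length.

A binary MDP is in *row form* of length $\ell$ if its nodes and actions are arranged in a sequence of length $\ell$ such that each $\mu_e$ is supported on nodes adjacent to $e$, and $\mu_e(s(e))=0$. The source of an action may be anywhere in the sequence.

**Lemma 1.** *A binary MDP of size $S$ and horizon $T$ can be put in row form with length $O(S)$ and horizon $O(ST)$ by adding nodes that have one action of zero reward. For $x=0$, all original values and advantages are preserved.*

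*Proof.* First, replace each action with more than two outcomes by a chain of actions with two outcomes.

Next, for each action $e$, create one fresh node for each outcome and redirect $e$ to these nodes. They form a block with $e$, at most one on each side. Each fresh node has a deterministic action leading to the old outcome.

Finally, let $j$ be a node that is not fresh, and let $e_1,\dots,e_k$ be the deterministic actions entering it. Put $j_1=j$ and create $j_2,\dots,j_k$, where $j_a$ has a deterministic action $f_a$ to $j_{a-1}$. Redirect $e_a$ to $j_a$ and form the blocks $(e_a,j_a,f_{a+1})$, omitting $f_{k+1}$. If $k=0$, then $j$ is a block by itself.

Concatenating the blocks gives a row form. Each original transition now takes $O(S)$ steps and has the same reward and outcome distribution. ∎

## III. Simulating an MDP by Service Migration

Fix a binary MDP in row form with length $\ell$ and horizon $T$. Let $0<\eta\le1$ and

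$$
0<\theta\le\eta\,(2\ell T)^{-C},\tag{2}
$$

where $C$ is a sufficiently large absolute constant. **In this section, $O(y)$ denotes a quantity of absolute value at most $(2\ell T)^{c}\,y$**, where $c$ is an absolute constant that does not depend on $C$.

### A. Construction of the Road

We write the row form along the middle lane, so that each middle cell is a node or an action. The user will spend almost all its time at nodes. Having the service at the user's cell will save about $1/2$ per visit to a node and about $3/2$ per visit to an action. Following the user into action $e$ and then to the next node therefore costs two migrations and saves about $2$. It leaves the service at a node drawn approximately from $\mu_e$. We encode $r_e$ as a deviation of order $\theta^3$ from this balance.

The difficulty is to make $e$ useful only to the host $s(e)$, which may be far away. We combine a quadratic bias in the holding times with a linear bias in the upper lane. Together they charge host $i$ a penalty $\theta^2(i-s(e))^2$ for using $e$.

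For nodes $j$ and actions $e$, define

$$
o_j=\theta^2j^2,\qquad \nu_j=\frac{2(n+1-j)}{n(n+1)},\qquad t_e=2\theta^2n(n+1)s(e),
$$

and let $\tilde\mu_e=(1-t_e)\mu_e+t_e\nu$. Both $\nu$ and $\tilde\mu_e$ are probability vectors. Writing $s=s(e)$ and using $\mu_e(s)=0$, we obtain

$$
\Big(o_i+\frac{\tilde\mu_e(i)}2\Big)-\Big(o_s+\frac{\tilde\mu_e(s)}2\Big)
=\theta^2(i-s)^2+\frac{(1-t_e)\mu_e(i)}2=:p_e(i).\tag{3}
$$

Thus $p_e(s)=0$, and $p_e(i)\ge\theta^2$ for $i\ne s$.

Put $(q_e,R_e)=(\theta^5,3T)$ for default actions and $(q_e,R_e)=(\theta^4,0)$ for alternatives. Put $R_j=0$ for terminal nodes and $R_j=3T$ for the other nodes. We assign symmetric conductances as follows, with all unlisted conductances zero.

| Adjacent cells $u,v$ | $c(u,v)$ |
|---|---|
| consecutive cells of an outer lane | $\theta^{-4}$ |
| node $j$ and the cell below it | $1$ |
| node $j$ and the cell above it | $\theta^4\nu_j$ |
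| action $e$ and the cell above it | $q_et_e$ |
| action $e$ and an adjacent node $j$ | $q_e(1-t_e)\mu_e(j)$ |

Each cell of an outer lane has mass $m(u)=\theta^6$. In the middle lane,

$$
m(j)=\tfrac12+\theta^6o_j-\theta^8R_j,\qquad m(e)=q_eb_e,
$$

where

$$
b_e=\tfrac32+\theta^3(r_e+R_e)+o_{s(e)}+\tfrac12\tilde\mu_e(s(e))-\tilde\mu_e\cdot o=\tfrac32+O(\theta^2).\tag{4}
$$

The total mass is $m_\Sigma=n/2+O(\theta^4)$. With $\kappa=\theta^6/m_\Sigma$ and $\alpha=1+\theta^3x/2$, set

$$
\beta=\alpha\theta^{11},\qquad\gamma=1-\kappa\theta^{11},\qquad
P(u,v)=\frac{\theta^{11}c(u,v)}{\gamma\,m(u)}\quad(v\ne u).\tag{5}
$$

The off-diagonal entries in each row sum to $O(\theta)<1$, and $P(u,u)$ takes the remainder. The chain is irreducible, and it is reversible with respect to $m$. Among $P$, $\gamma$ and $\beta$, only $\beta$ depends on $x$.

For each policy $\sigma$ of the binary MDP, define a migration policy $\pi_\sigma$:

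- A service hosted at node $i$ migrates when the user is at the default action of $i$. If $i\in\sigma$, it also migrates at the alternative action of $i$. It stays everywhere else.
- A service hosted at a cell $h$ that is not a node migrates exactly when the user is in the middle lane and not at $h$.

These policies differ only at the *free states* $(e',i)$, where $e'$ is the alternative action of $i$.

### B. Estimating the Cost of a Policy

Let $Lf(u)=\sum_vc(u,v)(f(u)-f(v))$. We remove a large constant from the savings by setting

$$
W_h=U_h-\frac{\alpha}{2\theta^6},\qquad \omega=\frac{\alpha}{2m_\Sigma}=\frac\alpha n+O(\theta^4).
$$

Define the residuals of the two actions by

$$
\rho_h(u)=\theta^{-11}m(u)\big[U_h(u)-U_h(u\mid\text{stay})\big],\qquad
\xi_h(u)=W_h(u)-W_u(u)+1 .
$$

From (1) and (5),

$$
LW_h(u)=\rho_h(u)+\alpha m(h)\mathbf 1[u=h]-\big(\omega+\kappa W_h(u)\big)m(u).\tag{6}
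$$

We always have $\rho_h(h)=0$. For $u\neq h$, if the policy stays, then $\rho_h(u)=0$, and staying is preferred exactly when $\xi_h(u)>0$. If it migrates, then $\xi_h(u)=0$, and migration is preferred exactly when $\rho_h(u)>0$. A negative residual means that the unused action is preferred.

The next lemma eliminates the outer lanes. Dot products are taken over the nodes, and $\bar f=\frac1n\sum_jf(j)$.

**Lemma 2.** *Suppose that $|f|\le F$ everywhere and $Lf=O(\theta^6F)$ on the outer lanes. Then*

*(a) $f=\bar f+O(\theta^4F)$ on the lower lane;*

*(b) $f=\nu\cdot f+O(\theta^2F)$ on the upper lane;*

*(c) $Lf(j)=f(j)-\bar f+O(\theta^4F)$ at each node $j$;*

*(d) $Lf(e)/q_e=f(e)-\tilde\mu_e\cdot f+O(\theta^4F)$ at each action $e$.*

*Proof.* Sum $Lf$ over the first $k<\ell$ cells of an outer lane. The internal edges cancel, and the vertical edges contribute $O(F)$. The one remaining edge has conductance $\theta^{-4}$. Hence $f$ varies by $O(\theta^4F)$ along the lane.

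Now sum over a whole lane, which leaves only vertical edges. In the lower lane, there is one edge of conductance $1$ to each node, which gives (a). In the upper lane, the edges to actions contribute $O(\theta^6F)$, and dividing by $\theta^4$ gives (b).

Part (c) follows from (a), because the other edges at $j$ have conductance $O(\theta^4)$. Part (d) follows from (b), because $t_e=O(\theta^2)$. ∎

We now evaluate $\pi_\sigma$. For each node $i$, define $z_i$ and $y_i$ by

$$
\frac1{m_\Sigma}\sum_um(u)W_i(u)=\alpha o_i+\theta^3z_i=y_i+\frac\alpha{2n}.
$$

Also let

$$
g_i(e)=\frac{\rho_i(e)}{q_e}-\xi_i(e),\qquad G_i(e)=r_e+x+\mu_e\cdot z-z_i,
$$

and $F=1+\max_{u,h}|W_h(u)|+\max_i|z_i|$. At state $(e,i)$, migration is preferred if $g_i(e)>0$, and staying is preferred if $g_i(e)<0$.

**Lemma 3.** *Under $\pi_\sigma$, we have $F=O(1)$ and $z=z^\sigma+O(\theta)$. For nodes $i,j$, actions $e$, and cells $h$ that are not nodes,*

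$$
W_i(j)=y_i+\tfrac\alpha2\mathbf 1[i=j]+O(\theta^4F),\tag{7}
$$

$$
W_h(j)=y_j+\tfrac\alpha2-1+O(\theta^4F),\tag{8}
$$

$$
W_e(e)=\tilde\mu_e\cdot W_e+(\alpha-\omega)b_e+O(\theta^4F),\tag{9}
$$

$$
g_i(e)=\theta^3\big(R_e+G_i(e)\big)-\alpha p_e(i)+O(\theta^4F).\tag{10}
$$

*Proof.* There is no migration in the outer lanes, so (6) shows that Lemma 2 applies to the function $W$ of every host.

The $m$-weighted mean of $W_i$ equals $\bar W_i+O(\theta^4F)$. Since $\rho_i(j)=0$, equation (6) gives

$$
LW_i(j)=\tfrac\alpha2\big(\mathbf 1[i=j]-\tfrac1n\big)+O(\theta^4F).
$$

Lemma 2(c) now gives (7). Equation (8) follows from $W_h(j)=W_j(j)-1$. Lemma 2(d) and (6), applied to $W_e$, give (9). Applied to $W_i$, they give

$$
W_i(e)=y_i+\tfrac\alpha2\tilde\mu_e(i)-\omega b_e+\frac{\rho_i(e)}{q_e}+O(\theta^4F).\tag{11}
$$

Combining (8), (9) and (11),

$$
g_i(e)=\alpha\Big[b_e+\tfrac12+\tilde\mu_e\cdot o-o_i-\tfrac12\tilde\mu_e(i)\Big]-2+\theta^3(\tilde\mu_e\cdot z-z_i)+O(\theta^4F).
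$$

By (3) and (4), the bracket is $2+\theta^3(r_e+R_e)-p_e(i)$. Since $2\alpha-2=\theta^3x$ and $\tilde\mu_e-\mu_e=O(\theta^2)$, this proves (10).

Next, sum (6) over all cells with $h=i$. The left side vanishes, and we obtain the exact identity

$$
\sum_u\rho_i(u)=\theta^9z_i+\alpha\theta^8R_i .
$$

If $i$ is terminal, then $\rho_i=0$ and so $z_i=0$. Otherwise, let $e$ be its default and $e'$ its alternative, if any. The sum equals $\theta^5g_i(e)+\theta^4g_i(e')\mathbf 1[i\in\sigma]$. Substituting (10) for $g_i(e)$ cancels the leading terms in $R_e=R_i$, leaving

$$
g_i(e')\,\mathbf 1[i\in\sigma]=-\theta^4G_i(e)+O(\theta^5F).\tag{12}
$$

If $i\notin\sigma$, this says that $G_i(e)=O(\theta F)$. If $i\in\sigma$, it says that $g_i(e')=O(\theta^4F)$, and (10) gives $G_i(e')=O(\theta F)$. Thus $z$ satisfies the evaluation equations of $\sigma$ with error $O(\theta F)$. These errors accumulate over at most $T$ steps in expectation, so $z=z^\sigma+O(\theta F)$.

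It remains to bound $F$. We have just shown that $z=O(1+\theta F)$. The same bound holds for every host's $W$ at the nodes by (7) and (8), and then on the outer lanes by Lemma 2(a),(b). It holds for $W_e(e)$ by (9). Every other value at an action $e$ either equals $W_e(e)-1$ or is given by (11) with $\rho_i(e)=0$. Hence $F=O(1+\theta F)$, and (2) implies $F=O(1)$. ∎

### C. Correspondence Between Policies

**Proposition 1.** *Consider a binary MDP in row form and the road (5), with $\theta$ satisfying (2). For every $x\in[0,1]$ and every $\sigma$, the following hold under $\pi_\sigma$.*

*(i) At each state $(u,h)$ with $u\ne h$ that is not free, the action taken by $\pi_\sigma$ is preferred.*

*(ii) At the free state $(e',i)$, migration is preferred if $d_i^\sigma\ge\eta$, and staying is preferred if $d_i^\sigma\le-\eta$.*

*Proof.* Let $y=-1/(2n)$, so that $y_i=y+O(\theta^2)$. Lemmas 2 and 3 give the following values up to $O(\theta^2)$. For a node $i$, the function $W_i$ equals $y+\frac12$ at $i$, equals $y$ at the other nodes, and is at least $y$ on the outer lanes. For any other host $h$, the function $W_h$ equals $y-\frac12$ at the nodes and on the outer lanes. Six cases cover part (i).

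1. *The user is in an outer lane.* The policy stays, and $\xi_h(u)\ge1-O(\theta^2)>0$.
2. *The user is at node $j$ and the host is another node $i$.* The policy stays, and $\xi_i(j)=\frac12+O(\theta^2)>0$.
3. *The user is at node $j$ and the host $h$ is not a node.* The policy migrates. Lemma 2(c) gives $LW_h(j)=O(\theta^2)$, so (6) gives $\rho_h(j)=\frac1{2n}+O(\theta^2)>0$.
4. *The user is at action $e$ and the host $h\ne e$ is not a node.* The policy migrates. Here $W_h=W_e$ at the nodes and $W_h(e)=W_e(e)-1$. Lemma 2(d), (6) and (9) give $\rho_h(e)/q_e=\alpha b_e-1+O(\theta^4)>0$.
5. *The user is at action $e$ and the host is a node $i\neq s(e)$.* The policy stays, and (10) gives $g_i(e)\le-\theta^2+O(\theta^3)<0$.
6. *The user is at the default action $e$ of the host $i$.* The policy migrates. Since $G_i(e)\ge-2T-O(\theta)$ and $R_e=3T$, equation (10) gives $g_i(e)>0$.

For (ii), let $e$ be the default of $i$. If $i\notin\sigma$, then $G_i(e')=d_i^\sigma+O(\theta)$, and (10) gives $g_i(e')=\theta^3(d_i^\sigma+O(\theta))$. If $i\in\sigma$, then $G_i(e)=-d_i^\sigma+O(\theta)$, and (12) gives $g_i(e')=\theta^4(d_i^\sigma+O(\theta))$. By (2), the $O(\theta)$ terms are smaller than $\eta$ in absolute value. ∎

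**Corollary 1.** *Suppose that $\eta$ is a resolution at the bonus $x$.*

*(i) Every optimal migration policy is $\pi_\sigma$ for an optimal policy $\sigma$ of the binary MDP.*

*(ii) If no advantage is zero under $\sigma$, and one step of policy iteration takes $\sigma$ to $\sigma'$, then one step on the road takes $\pi_\sigma$ to $\pi_{\sigma'}$.*

*Proof.* Part (ii) is immediate from Proposition 1. For (i), fix the actions at all states that are not free, and take an optimal policy of this restricted problem. It has no preferred switch at a free state, and none elsewhere by Proposition 1(i). It is therefore optimal on the road.

Every optimal policy has the same values, so it takes the same strictly preferred actions and has the form $\pi_\sigma$. If $\sigma$ had an improving switch, then so would $\pi_\sigma$, by Proposition 1(ii). Hence $\sigma$ is optimal. ∎

## IV. Complexity Results

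From here on, $O(\cdot)$ has its usual meaning. We take $\theta$ to be a power of two within a constant factor of the bound (2). The numbers in (5) then have bit length polynomial in the encoding length of the binary MDP, $T$ and $\eta$.

### A. Finding an Optimal Policy

**Proposition 2.** *Given a finite discounted MDP with rational data and size $S$, one can construct in polynomial time a road of length $O(S)$ such that every optimal migration policy yields an optimal policy of the MDP. Deciding whether migration is optimal at a given state of a road, with rational $P,\beta,\gamma$ as input, is P-complete.*

*Proof.* Rescale the rewards into $[0,1]$ and replace discounting by a transition to a terminal node. Replace each choice among $k>2$ actions by a chain of $k-1$ binary choices. The resulting binary MDP has a horizon and a resolution of polynomial bit length. Lemma 1 and Corollary 1(i) give the first statement.

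The decision problem is in P by linear programming. For hardness, we encode a monotone circuit with $S$ gates of fan-in two, as in [5]. A false input is terminal, and a true input terminates with reward $1$. An OR gate chooses one of its inputs, and an AND gate moves to each with probability $1/2$. Under any policy, all values are multiples of $2^{-S}$. The optimal value of a gate is $1$ exactly when the gate is true.

Add a node whose default terminates with reward $1-2^{-S-1}$ and whose alternative moves to the output gate. Then $2^{-S-1}$ is a resolution. By Corollary 1(i), migration is optimal at the free state of this node exactly when the circuit is true. The layout in Lemma 1 needs only counting, and the entries of (5) are fixed arithmetic expressions in sums with explicit common denominators. The reduction can therefore be carried out in logarithmic space. ∎

### B. Dependence on the Transmission Cost

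The model of [1] has $|M|N$ threshold pairs, and the set of $\beta$ for which a given policy is optimal is an interval. Thus $|M|N$ intervals describe the solution for all $\beta$. One might also expect that a more expensive backhaul can only encourage migration. On three lanes, there is no such polynomial bound and no such monotonicity. We use repeated folding, a familiar device in parametric linear programming (cf. [11]).

**Proposition 3.** *For every $K\ge1$, there is a road of length $5K+9$, with fixed $P$ and $\gamma$, on which the optimal action at one state changes at least $2^{K-1}$ times as $\beta$ increases.*

*Proof.* Take terminal nodes $Z$ and $B_0$, and a node $A_0$ that moves to $Z$ with reward zero. For $0\le k\le K$, node $A_{k+1}$ moves to $B_k$ by default and to $A_k$ by its alternative, with reward zero. Node $B_{k+1}$ earns $4^{-k-1}$ and moves to $A_k$ or $B_k$ with equal probability. Use the blocks

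$$
(\text{alternative of }A_{k+1},\ A_k,\ \text{action of }B_{k+1},\ B_k,\ \text{default of }A_{k+1}),
$$

followed by the action of $A_0$ and the nodes $Z,A_{K+1},B_{K+1}$. This is a row form of length $5K+9$ with horizon $K+2$.

Let $D_k$ be the optimal value of $A_k$ minus that of $B_k$ at bonus $x$. Then $D_0=x$ and $D_{k+1}=|D_k|/2-4^{-k-1}$. So $4^KD_K$ is the $K$th iterate of $t\mapsto2|t|-1$ at $x$. It alternates between $1$ and $-1$ along the points $x=j2^{1-K}$, $0\le j\le2^{K-1}$.

At these points, all values under all policies are multiples of $4^{-K-1}$, which is therefore a common resolution. By Corollary 1(i), the unique optimal action at the free state of $A_{K+1}$ alternates along them. In (5), increasing $x$ increases $\beta$ and leaves $P$ and $\gamma$ unchanged. ∎

### C. Number of Iterations

To apply Corollary 1(ii), we need a slow instance with two actions per node, linear size and no ties. We give a self-contained one. Its gates and delay line adapt Friedmann's cycle gadgets and deceleration lane [6], with the low-probability escape used by Fearnley [7].

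**Lemma 4.** *For every $K\ge1$, there is a binary MDP of size $O(K)$, with data and horizon of polynomial bit length, on which policy iteration from a suitable policy makes at least $2^K-1$ iterations before any advantage is zero.*

*Proof.* Let $\varepsilon=2^{-10K}$. Rewards are zero unless stated. The nodes are as follows.

- *Signals $A_k,B_k$, for $0\le k\le K$.* Node $A_K$ is terminal, and $B_K$ moves to it with reward $1$. For $k\ge1$, node $B_{k-1}$ earns $4^{k-1-K}$ and moves to $A_k$ or $B_k$ with equal probability. Node $A_{k-1}$ moves to the even node of a uniformly chosen gate of level $k$.
- *A delay line $C_0,\dots,C_{2K+1}$.* Node $C_0$ chooses between $A_0$ and $B_0$. For $i\ge1$, node $C_i$ either *continues* to $C_{i-1}$, or *exits* with reward $i\varepsilon$ to $A_0$ or $B_0$ with equal probability. Two further nodes $X$ and $Y$ move to a uniformly chosen $C_i$ of even and odd index, respectively.
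- *Two gates at each level $1\le k\le K$.* One has *base* $A_k$ and *target* $B_k$, and the other has these reversed. A gate consists of an *even* node and an *odd* node. Each can *continue*, going to the target with probability $\varepsilon^3$ and to the other node of the gate otherwise. Each can also *exit*, going to the base with probability $1-2\varepsilon$. The even exit goes to $X$ and to $C_{2k+1}$ with probability $\varepsilon$ each. The odd exit goes to $Y$ and to $C_{2k}$ with probability $\varepsilon$ each, and has reward $2\varepsilon^2$.

Under any policy, every node has a path to $A_K$ along transitions of probability at least $\varepsilon^3$. Hence $n\varepsilon^{-3n}$ is a horizon. One pass through the levels earns at most $3/2$, and returns to the delay line with probability at most $2K\varepsilon\le1/4$. Thus all values $z(\cdot)$ lie in $[0,2]$.

*Signals.* A gate is *closed* if both its nodes continue, and *open* otherwise. It is *attractive* if its target has a higher value than its base. The nodes of a closed gate have the value of the target. The two exits, and the nodes of an open gate, have values within $5\varepsilon$ of the base.

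Consider policies with at most one closed gate per level. Put $\chi_k=0$ if both gates of level $k$ are open. Otherwise, put $\chi_k=1$ if the closed gate is attractive, and $\chi_k=-1$ if it is not. For $D_k=z(A_k)-z(B_k)$, we have $D_K=-1$ and

$$
\big|D_{k-1}-\tfrac12\chi_k|D_k|+4^{k-1-K}\big|\le5\varepsilon .
$$

Downward induction gives

$$
|D_k|\ge4^{k-K}-10\varepsilon\ge(12K+10)\varepsilon,\qquad D_{k-1}>0\iff\chi_k=1.\tag{13}
$$

In particular, the set of closed gates determines the signs of all $D_k$.

*Delay line.* The line is at *position* $w$ if exactly $C_1,\dots,C_w$ continue. Call $C_0$ *correct* if it chooses the better of $A_0$ and $B_0$. Relative to the mean of $z(A_0)$ and $z(B_0)$, node $C_i$ has value $i\varepsilon$ for $i>w$. For $i\le w$, it has value $|D_0|/2$ if $C_0$ is correct, and $-|D_0|/2$ otherwise. If $C_0$ is correct and $w\le2K$, one iteration therefore advances the position to $w+1$. If $C_0$ is incorrect, one iteration switches $C_0$ and resets the position to $0$.

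Let $\delta_i=z(C_{2i})-z(C_{2i+1})$ for $0\le i\le K$, with mean $\bar\delta$. Then $\delta_i\in\{0,-\varepsilon\}$ unless $w=2i$. If $w=2i$ and $C_0$ is correct, then $\delta_i\ge4(K+1)\varepsilon$ by (13). At level $k$, the value of the even exit minus that of the odd exit is $\varepsilon(\bar\delta-\delta_k-2\varepsilon)$. Provided that $C_0$ is correct or $w$ is odd, it follows that

$$
\text{the even exit of level }k\text{ is better}\iff w\text{ is even and }w\ne2k,\tag{14}
$$

and the two exits differ by at least $\varepsilon^2$.

*Gates.* Continuing gives the value of the other node of the gate to within $2\varepsilon^3<\varepsilon^2$. If both nodes exit, only the one with the better exit does so after the next iteration. If exactly one node exits, it switches exactly when the gate is attractive, and the other node switches exactly when it has the better exit. A closed gate is unchanged if it is attractive, and otherwise both its nodes switch. We obtain two rules.

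- **(G1)** An open gate closes exactly when it is attractive and only the node with the better exit is exiting.
- **(G2)** If a gate is open after an iteration, the node that had the better exit is exiting. If the gate was attractive, only that node is exiting.

Hence an open gate cannot close in an iteration in which its better exit differs from that of the previous iteration. A gate that is attractive with the same better exit in two consecutive iterations is closed after the second.

*Counting.* Call a policy *regular* if $w=0$, $C_0$ is correct, each $\chi_k$ is $0$ or $1$, and the odd node of each open gate exits. It represents the integer $\sum_k\chi_k2^{k-1}$. We start with the policy that takes all exits and chooses $B_0$ at $C_0$. It is regular and represents $0$.

Take a regular policy representing less than $2^K-1$, and let $k$ be the lowest level with $\chi_k=0$. Number this policy and its successors by $t=0,1,\dots$. Until a gate opens or closes, $C_0$ remains correct and $w=t$. Closed gates are attractive and stay closed, and attractive open gates occur only at levels $j\ge k$. None closes at $t=0$, by (G1). For $1\le t\le2k$, their better exits alternate by (14), except at level $k$ when $t=2k$. Thus the first change is that the attractive gate of level $k$ is closed in policy $2k+1$.

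In that policy $\chi_k=1$, so $D_{k-1}$ has changed sign. If $k>1$, this makes $\chi_{k-1}=-1$, so $D_{k-2}$ has changed sign, and so on down to $D_0$. Hence $C_0$ is incorrect.

The next iteration switches $C_0$, resets the delay line, and opens the closed gates below level $k$. No gate closes, because the open gate of level $k$ is not attractive, and at every other level the better exit has just changed from even to odd. The sign of $D_0$ is unchanged by this iteration, being positive exactly when $k=1$. By (G2), the odd node of every open gate now exits. So policy $2k+2$ is regular and represents the next integer.

The run therefore counts from $0$ to $2^K-1$, and every comparison used above is strict. ∎

**Proposition 4.** *There are roads of arbitrarily large length $\ell$, with $P,\beta,\gamma$ of bit length polynomial in $\ell$, on which standard policy iteration with the two actions (1) takes $2^{\Omega(\ell)}$ iterations from a suitable initial policy.*

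*Proof.* Apply Lemma 1 to the MDP of Lemma 4. This gives a row form of length $\ell=\Theta(K)$ with the same advantages, and with a horizon and a resolution of polynomial bit length. By Corollary 1(ii), the road reproduces its first $2^K-1$ iterations. ∎

An exponentially small $1-\gamma$ is unavoidable here, because the number of iterations is bounded by a polynomial in the size of the MDP and $1/(1-\gamma)$ [12].

## V. Conclusion and Future Work

In this paper, we have shown that constant migration and transmission costs do not by themselves make optimal migration simple. A reversible nearest-neighbor walk on three lanes, with location-dependent probabilities, can encode any finite discounted MDP. The migration decision is then P-complete, it can reverse exponentially often as $\beta$ grows, and standard policy iteration can need exponentially many steps. The simple structure found in [1] therefore depends on its mobility model.

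Our results concern exact optimality and do not rule out simple near-optimal policies. The construction also uses both outer lanes, one to mix the user's location and the other to select the host. We have not determined whether similar results hold on roads with one or two lanes.
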